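# Truncated Local Independence in Multivariate Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Local independence in a partially observed Hawkes process can be tested by expanding an intensity in iterated integrals, truncating at order $M$, and checking which coordinates enter the fit. We ask which graph separations survive the truncation. For the least squares fit we give a necessary and sufficient criterion, for every order and every latent projection, in terms of a game with $M$ pebbles. With one pebble the criterion is $\mu$-separation, and each further pebble loses more separations. Hence the first order fit has the global Markov property, as does the untruncated intensity, but no order in between does.

## 1 Introduction

As a motivation, consider four neurons connected as

$$a\to c\to b\leftarrow u,$$

where $u$ is not recorded. Once the spikes of $b$ and $c$ are known, those of $a$ say nothing more about the firing rate of $b$. This is a **local independence**, written $a\not\to b\mid b,c$, and it can be read off the graph by $\mu$-separation.

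Since $u$ is hidden, the observed intensity of $b$ is in general a non-linear function of the past. Thams (2019) proposed to approximate it by iterated integrals of order at most $M$, and to declare independence if all kernels involving $a$ vanish. But if an intensity does not depend on $a$, must its best approximation of order $M$ be free of $a$? If not, which separation criterion does the truncated model obey?

We answer these questions for the least squares approximation. Place $M$ pebbles on $b$. A pebble may slide between two nodes with a hidden common cause, and it may move among the ancestors of a node holding another pebble. Our main result, Theorem 3.2, is that the coordinates which can enter the fit are exactly the nodes that can be pebbled, together with their parents.

The reach of the fit therefore grows with $M$, while the true intensity only involves the nodes reached at $M=1$. On a zigzag path the reach grows linearly in $M$. Adding one observed common cause makes it grow exponentially, even though that cause is conditioned on.

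The global Markov property of local independence was established by Didelez (2008), and for stationary Hawkes processes by Eichler et al. (2017). Mogensen and Hansen (2020) developed $\mu$-separation for latent projections. Our case $M=1$ is the point process counterpart of the Markov property for linear Granger causality (Eichler 2007), so the new content lies in $M\ge2$.

The closest work is Thams (2019) and Thams and Hansen (2021). They prove convergence of the expansion and compare likelihood fits of orders one and two by simulation. Christgau et al. (2023) construct a different, non-parametric test. It is well known that a misspecified regression depends on the law of its regressors (Buja et al. 2019), but we know of no earlier graphical description of this effect at a given polynomial order.

Section 2 defines truncated local independence, and Section 3 introduces the game and states the result. Sections 4 and 5 prove its two directions, and Section 6 discusses its scope.

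## 2 Point processes and truncated intensities

In Section 2.1 we fix notation for Hawkes processes. In Section 2.2 we define the truncated fit and give a small example.

### 2.1 Hawkes processes

Let $V$ be finite. By a **Hawkes process** we mean the stationary Poisson cluster process $N$ on $V\times\mathbb R$ with intensities

$$\lambda^w_t=\nu_w+\sum_{v\in V}\int_{-\infty}^{t-}\phi^{vw}(t-s)\,N^v(\mathrm ds).$$

Here $\nu_w\ge0$, the kernels are non-negative, bounded and integrable, and the matrix of their integrals has spectral radius below one. The graph $\mathcal G$ has an edge $v\to w$ if $\phi^{vw}\ne0$.

Let $\mathcal A$ be the algebra of bounded integrable functions on $V\times\mathbb R$. For $f\in\mathcal A$, write $N(f)=\int f\,\mathrm dN$ and

$$\langle\nu,f\rangle=\sum_v\nu_v\int f(v,s)\,\mathrm ds,\qquad (\Phi f)(v,s)=\sum_w\int_0^\infty\phi^{vw}(r)f(w,s+r)\,\mathrm dr .$$

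The Neumann series for $(I-\Phi)^{-1}$ converges on $\mathcal A$ and preserves the property of vanishing at non-negative times. Cluster sizes have all moments, and hence so does $N(f)$.

The generating functional (Hawkes and Oakes 1974) is

$$\mathbb E\prod_{p\in N}(1+f(p))=\exp\langle\nu,h\rangle,\qquad 1+h=(1+f)e^{\Phi h}.\tag{1}$$

We use (1) only as an identity between moments. Thus $f$ may be any formal power series with coefficients in $\mathcal A$ and no constant term.

### 2.2 Local independence of order $M$

For $C\subseteq V$, let $\mathcal P_M(C)$ be the closed span in $L^2$ of the products $N(f_1)\cdots N(f_n)$, where $0\le n\le M$ and each $f_i\in\mathcal A$ is supported on $C\times(-\infty,0)$. This space contains the iterated integrals of order at most $M$ over the past of $N^C$ with bounded, compactly supported kernels.

**Definition 2.1.** The **fit of order $M$**, denoted $\lambda_M^{b,C}$, is the orthogonal projection of $\lambda^b_0$ on $\mathcal P_M(C)$. For $b\in C$ we write $A\not\to_M b\mid C$ if $\lambda_M^{b,A\cup C}\in\mathcal P_M(C)$. ∘

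The fit is also the projection of the marginal intensity $\mathbb E[\lambda_0^b\mid\mathcal F^C_{0-}]$. It is the population minimizer of the usual least squares contrast $\int\hat\lambda_t^2\,\mathrm dt-2\int\hat\lambda_t\,N^b(\mathrm dt)$; see Hansen et al. (2015).

**Example 2.2.** Here is a static version of the four neurons. Let $X_a$ and $U$ be independent $\mathrm{Pois}(1)$ variables. Draw $X_c\sim\mathrm{Pois}(X_a)$ and then $X_b\sim\mathrm{Pois}(X_c+U)$. Then $U$ is independent of $X_a$ given $(X_b,X_c)$. With $Y=X_b-X_c-1$, the linear regression of $U$ on $(X_a,X_b,X_c)$ is $1+Y/3$, which is free of $X_a$.

Suppose the quadratic regression were also free of $X_a$. Given $(X_a,X_c)$, the first four cumulants of $Y$ are $0$, $X_c+2$, $X_c+5$ and $X_c+15$. Orthogonality to the quadratics in $X_c$ forces the form

$$1+Y(p_0+p_1X_c)+\gamma(Y^2-X_c-2).$$

Testing against $Y$, $YX_c$ and $YX_a$ shows that

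$$q=1-(X_c+2)(p_0+p_1X_c)-\gamma(X_c+5)$$

is orthogonal to $1$, $X_c$ and $X_a$. The first two conditions make $q$ a multiple of $(X_c-1)^2-\frac52(X_c-1)-2$, whose covariance with $X_a$ is $-\frac12$. So $q=0$, which gives $p_1=0$ and $\gamma=-p_0=\frac13$. Testing against $Y^2-X_c-2$ now gives $2=(38-6)/3$, which is false. The quadratic regression therefore involves $X_a$. ∘

## 3 Graph theory and the pebble game

We state the main result in Section 3.1 and draw its consequences in Section 3.2.

### 3.1 The criterion

Let $D\subseteq V$ be the coordinates included in the fit, which we call observed, and let $L=V\setminus D$ be the hidden ones. The **latent projection** $\mathcal H$ is the following mixed graph on $D$.

- It has $y\to x$ if $\mathcal G$ has a directed path from $y$ to $x$ with hidden interior.
- It has $x\leftrightarrow y$ if some hidden node has such paths to both $x$ and $y$.

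We disregard loops. Directed cycles are allowed. Parents $\mathrm{pa}(\cdot)$ and ancestors $\mathrm{An}(\cdot)$ refer to the directed edges of $\mathcal H$, with $x\in\mathrm{An}(x)$. The **district** $\mathrm{dis}(x)$ is the component of $x$ under bidirected edges.

**Definition 3.1.** A **configuration** is a finite multiset of nodes of $D$, thought of as positions of pebbles and written as a product. There are two moves.

1. A **slide** moves a pebble along a bidirected edge.
2. An **anchored move** keeps one pebble, the anchor, at a node $x$, and moves another pebble from a node of $\mathrm{An}(x)$ to any node of $\mathrm{An}(x)$.

Write $\sigma\sim\tau$ if a sequence of moves turns $\sigma$ into $\tau$. Let $R_M(b)$ be the set of nodes occurring in some $\sigma\sim b^M$, and put

$$B_M(b)=R_M(b)\cup\mathrm{pa}(R_M(b)).\qquad\circ$$

Moves are reversible, and extra pebbles never prevent a move. So $\sim$ is an equivalence relation compatible with products.

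**Theorem 3.2.** *Let $\mathcal H$ be a mixed graph on $D$, let $b\in D$ and let $M\ge1$. Consider sets $C\subseteq D$ containing $b$, and write $A=D\setminus C$.*

1. *If $B_M(b)\subseteq C$, then $A\not\to_M b\mid C$ in every Hawkes process with latent projection $\mathcal H$.*
2. *There is a Hawkes process with latent projection $\mathcal H$, positive baselines and compactly supported kernels, in which $A\not\to_M b\mid C$ holds only if $B_M(b)\subseteq C$.*

### 3.2 Consequences

Recall that $A\perp_\mu b\mid C$ means that there is no walk from $A$ to $b$ with a final arrowhead at $b$, all colliders in $\mathrm{An}(C)$ and no non-collider in $C$. Latent projection preserves this relation (Mogensen and Hansen 2020). By the global Markov property, it implies $A\not\to b\mid C$ (Eichler et al. 2017).

**Corollary 3.3.** *In the setting of Theorem 3.2:*

1. *$B_1(b)\subseteq C$ if and only if $A\perp_\mu b\mid C$.*
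2. *$B_1(b)\subseteq B_2(b)\subseteq\cdots$, and $\mathrm{An}(b)\subseteq B_2(b)$.*
3. *For $M\ge|D|$, the set $B_M(b)$ consists of the nodes having a path to $b$ on which every edge is bidirected or points towards $b$.*

*In particular, $M=1$ is the only finite order at which $\mu$-separation always implies $A\not\to_M b\mid C$.*

*Proof.* We have $B_1(b)=\mathrm{dis}(b)\cup\mathrm{pa}(\mathrm{dis}(b))$. Cut a $\mu$-connecting walk at its last visit to $A$. Its interior nodes then lie in $C$, so they are colliders, and its first node lies in $B_1(b)$. Conversely, a node of $A\cap B_1(b)$ has a walk to $b$ through colliders only, ending in an arrowhead. Cut at its last visit to $A$, this walk is $\mu$-connecting.

Statement 2 is immediate. For statement 3, the set described is closed under parents and under both moves. Conversely, follow such a path backwards from $b$. Slide the remaining pebbles across each bidirected edge, and leave one behind as an anchor at each directed edge.

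The last claim follows from statement 1 and the graph $a\to c\to b$. □

**Example 3.4.** Consider the zigzag

$$b=x_0\leftarrow y_1\leftrightarrow x_1\leftarrow y_2\leftrightarrow\cdots\leftrightarrow x_{n-1}\leftarrow y_n .$$

For $n\ge2$, the node $b$ is $\mu$-separated from $y_n$ given all nodes but $y_n$. We claim that

$$y_n\in B_M(b)\iff n\le M .$$

Number the districts $0,\dots,n$ from the left. Then $y_n\in B_M(b)$ exactly when district $n-1$ can be pebbled. Leaving one anchor in each district takes a pebble as far as district $M-1$.

For the converse, let $n_j$ count the pebbles in districts $j$ and beyond. A move that increases $n_j$ has its anchor in district $j-1$, so afterwards $n_j\le n_{j-1}-1$. The inequalities $n_j\le M-j$, for $j\le M$, are therefore preserved. This proves the claim, and shows that every increase of the order loses further separations. ∘

**Example 3.5.** Add to the zigzag an observed node $v$ with $v\to x_j$ for all $j$. The $\mu$-separation persists, but now

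$$y_n\in B_M(b)\iff n\le 2^{M-1}.$$

District $0$ is never emptied, and district $j\ge1$ can gain its first pebble or lose its last only while district $j-1$ is occupied. Conversely, these changes can all be made by storing spare pebbles on $v$.

This is the East model with at most $M-1$ occupied sites besides the origin. With $m$ such sites allowed, the farthest site that can be occupied is $2^m-1$ (Chung et al. 2001), which gives the claim. ∘

## 4 Separations that survive truncation

This section proves part 1 of Theorem 3.2. Sections 4.1 and 4.2 show that certain linear systems respect the game. Section 4.3 shows that, in a suitable basis, the normal equations of the fit are such a system.

### 4.1 Coherent configurations

**Definition 4.1.** A non-empty configuration $\sigma$ is **coherent** if $\sigma x\sim\sigma y$ for all $x,y\in\sigma$. A pair $(\alpha,\beta)$ is **linked** if $\alpha\sim\sigma x^i$ and $\beta\sim\sigma x^j$ for some coherent $\sigma$, some $x\in\sigma$ and some $i,j\ge0$. ∘

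**Lemma 4.2.** *Let $\sigma$ be coherent and let $x\in\sigma$.*

1. *If all nodes of $\gamma$ occur in $\sigma$, then $\sigma\gamma$ is coherent and $\sigma\gamma\sim\sigma x^{|\gamma|}$.*
2. *If $\tau\sim\sigma$, then $\tau$ is coherent and $\tau y\sim\sigma x$ for all $y\in\tau$.*

*Consequently both members of a linked pair are coherent, and if $|\alpha|\ge|\beta|$, then $\alpha\sim\beta y^{|\alpha|-|\beta|}$ for every $y\in\beta$.*

*Proof.* For statement 1, exchange the pebbles of $\gamma$ one at a time.

For statement 2, it suffices to treat a single move, say from $w$ to $w'$. If $y\in\sigma$, then $\tau y\sim\sigma y\sim\sigma x$. Otherwise $y=w'$. In $\tau w'$ the extra pebble can make the reverse move, since any anchor is still in place. Hence $\tau w'\sim\tau w\sim\sigma w\sim\sigma x$.

The last claim follows by adding one pebble at a time. □

### 4.2 A triangular factorization

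Take variables $\theta_1,\dots,\theta_p$ and $\eta_1,\dots,\eta_p$, and label each index $i$ by a node $x_i\in D$. A multi-index $\alpha$ gives the configuration $\prod x_i^{\alpha_i}$, which we also denote by $\alpha$. A power series is **linked** if $(\alpha,\beta)$ is linked for each of its monomials $\theta^\alpha\eta^\beta$. For instance, $\theta\cdot\eta$ is linked.

To a series $G=\sum G_{\alpha\beta}\theta^\alpha\eta^\beta$ we associate the operator

$$\mathrm{Op}(G):\ \theta^\beta\mapsto\beta!\sum_\alpha G_{\alpha\beta}\theta^\alpha .$$

Then $\mathrm{Op}(\theta^\alpha\eta^\beta e^{\theta\cdot\eta})=\theta^\alpha\partial^\beta$. Thus $U(S):=\mathrm{Op}(e^{\theta\cdot\eta+S})$ acts by choosing disjoint groups of pebbles and replacing each group $\beta$ by $\alpha$, for monomials $\theta^\alpha\eta^\beta$ of $S$.

Write $S=S_++S_0+S_-$ for the parts with $|\alpha|>|\beta|$, $|\alpha|=|\beta|$ and $|\alpha|<|\beta|$.

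**Lemma 4.3.** *If $G$ is linked, there is a formal power series $S$ in $t$, with linked coefficients and no constant term, such that*

$$U(tG)=U(S_+)\,U(S_0)\,U(S_-).$$

*Proof.* The Leibniz rule and the exponential formula give the usual linked cluster expansion

$$U(S_+)U(S_0)U(S_-)=U(S+\Lambda(S)),$$

where $\Lambda(S)$ is a weighted sum over connected diagrams with at least two vertices. A vertex is a monomial of $S$, with its $\eta$'s as inputs and its $\theta$'s as outputs. A line joins an output to an input with the same index in a factor that acts later. The monomial of the diagram records the unjoined inputs and outputs.

We show that $\Lambda(S)$ is linked whenever $S$ is. Take a connected diagram with inputs $\beta$ and outputs $\alpha$. Its vertices from $S_-$ turn $\beta$ into a configuration $\sigma$. Those from $S_0$ turn $\sigma$ into some $\sigma'\sim\sigma$, and those from $S_+$ turn $\sigma'$ into $\alpha$.

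Define the core of a vertex to be its outputs if it comes from $S_-$, its inputs if it comes from $S_+$, and both if it comes from $S_0$. By Lemma 4.2, the class of $\sigma x$ is the same for all $x$ in a given core. Joined vertices have a core pebble in common, and every pebble of $\sigma$ or $\sigma'$ belongs to a core. By connectedness, the class of $\sigma x$ is the same for all $x$ in $\sigma$ or $\sigma'$. In particular $\sigma$ is coherent.

Lemma 4.2 also gives $\beta\sim\sigma\gamma$ and $\alpha\sim\sigma'\gamma'$, with $\gamma$ supported on $\sigma$ and $\gamma'$ on $\sigma'$. Exchanging these pebbles one at a time shows that $(\alpha,\beta)$ is linked.

Finally, $\Lambda$ is at least quadratic in $S$. So the equation $S=tG-\Lambda(S)$ can be solved recursively in powers of $t$, and each coefficient is linked. □

**Proposition 4.4.** *Let $F$ be linked, and suppose that the matrix $K$ of coefficients of $e^F$, over $|\alpha|,|\beta|\le M$, is invertible. Let $z$ be a vector supported on non-empty $\alpha$ with $\alpha\sim b^{|\alpha|}$. Then $K^{-1}z$ is supported on configurations with all nodes in $R_M(b)$.*

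*Proof.* Apply Lemma 4.3 to $G=F-\theta\cdot\eta$. Let $K_t$, $U_+$, $U_0$ and $U_-$ be the four operators in the lemma, truncated to degree at most $M$. The two factors that act first do not raise the degree, so $K_t=U_+U_0U_-$. Each factor is $I+O(t)$ and is inverted by a formal Neumann series.

Let $\mathcal S$ be the span of the $\theta^\alpha$ with $\alpha\sim b^n$ for some $1\le n\le M$. It is invariant under $U_0$. It is also invariant under $U_+$, by Lemma 4.2, because $b^n$ is coherent.

Let $\mathcal S'\supseteq\mathcal S$ be the span of the $\theta^\alpha$ with $\alpha\gamma\sim b^M$ for some configuration $\gamma$. This space is invariant under $U_-$, since up to $\sim$ that operator only removes pebbles. Hence

$$K_t^{-1}z=U_-^{-1}U_0^{-1}U_+^{-1}z\in\mathcal S'[[t]].$$

The entries of $K_t^{-1}z$ are rational functions of $t$, so those outside $\mathcal S'$ vanish identically. Now put $t=1$ and use $K_1=K\,\mathrm{diag}(\beta!)$. □

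### 4.3 The normal equations

Delete the hidden nodes without observed descendants, which changes neither $N^D$ nor $\lambda^b$. For a remaining hidden node $l$, the directed paths from $l$ to $D$ with hidden interior all end in one district, which we call $\mathrm{dis}(l)$. Every child of $l$ has that same district.

Choose $f_1,\dots,f_p\in\mathcal A$, with $f_i$ supported on $\{x_i\}\times(-\infty,0)$ and $x_i\in D$. Define the series $f_\theta$ by

$$f_\theta=\sum_i\theta_if_i\ \text{ on }D,\qquad 1+f_\theta=e^{\Phi f_\theta}\ \text{ on }L.\tag{2}$$

Since $I-\mathbb 1_L\Phi$ is invertible, (2) has a unique solution without constant term, found degree by degree. At a node $v$, it involves only variables labelled in $\mathrm{dis}(v)$.

We use the stochastic exponential

$$\mathcal E(f)=e^{-\langle\nu,f\rangle}\prod_{p\in N}(1+f(p))\,e^{-\Phi f(p)},$$

and define $W_\alpha$ by $\mathcal E(f_\theta)=\sum_\alpha W_\alpha\theta^\alpha$.

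**Lemma 4.5.** *If $\Delta$ is the union of the districts meeting $\alpha$, then $W_\alpha\in\mathcal P_{|\alpha|}(\Delta\cup\mathrm{pa}(\Delta))$. As the family $(f_i)$ grows, the spans of $\{W_\alpha:|\alpha|\le M\}$ increase to a dense subspace of $\mathcal P_M(D)$.*

*Proof.* Set to zero the variables not occurring in $\alpha$. By (2), the factor $(1+f_\theta)e^{-\Phi f_\theta}$ equals one at hidden nodes. It also equals one at observed nodes outside $\Delta\cup\mathrm{pa}(\Delta)$. This gives the first claim.

Write the linear part of $f_\theta$ as $\sum\theta_i\bar f_i$. Then

$$W_\alpha=\prod_i\frac{N((I-\Phi)\bar f_i)^{\alpha_i}}{\alpha_i!}+\text{products of fewer factors}.$$

Let $f\in\mathcal A$ be supported on $D\times(-\infty,0)$. The function $\bar f=(I-\Phi)^{-1}f$ satisfies $\bar f=\Phi\bar f$ on $L$. If its restrictions to the observed nodes are among the $f_i$, then $f$ is the sum of the corresponding $(I-\Phi)\bar f_i$. By induction on the number of factors, every product defining $\mathcal P_M(D)$ lies in the span for some finite family. □

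Next we isolate the hidden part of the target. We have $\lambda_0^b=\nu_b+N(k)$, where $k(v,s)=\phi^{vb}(-s)\mathbb 1_{s<0}$. Let $\psi$ solve $\psi=\mathbb 1_L(k+\Phi\psi)$, and put

$$Z=N(\psi-\Phi\psi)-\langle\nu,\psi\rangle .$$

The function $\psi$ is supported on hidden nodes having a directed path to $b$ with hidden interior. Therefore

$$\lambda_0^b-Z=\text{constant}+N(\mathbb 1_D(k+\Phi\psi))\in\mathcal P_1(\{b\}\cup\mathrm{pa}(b)).\tag{3}$$

Introduce one more variable $\eta_0$, labelled $b$.

**Lemma 4.6.** *With $f=f_\theta$ and $g=f_\eta+\eta_0\psi$, the series $\log\mathbb E[\mathcal E(f)\mathcal E(g)]$ is linked.*

*Proof.* Apply (1) and write $h=f+g+q$. The logarithm equals $\langle\nu,q\rangle$, where

$$q=fg+(1+f)(1+g)(e^{\Phi q}-1).\tag{4}$$

For $v\in V$ and $x\in D$, write $v\rightsquigarrow x$ if $\mathcal G$ has a directed path, possibly trivial, from $v$ to a node with district $\mathrm{dis}(x)$. Such a path can be extended to an observed node $x'\in\mathrm{dis}(x)$. Its first observed node $y'$ lies in $\mathrm{dis}(v)\cap\mathrm{An}(x')$. Thus

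$$v\rightsquigarrow x,\ y\in\mathrm{dis}(v)\quad\Longrightarrow\quad xy\sim x'y'\sim x'x'\sim xx.\tag{5}$$

Call $\theta^\alpha\eta^\beta$ *good at $v$* if $\alpha\sim\sigma\alpha'$ and $\beta\sim\sigma\beta'$ for some non-empty $\sigma$ such that

- $v\rightsquigarrow x$ for all $x\in\sigma$, and
- each $y\in\alpha'\beta'$ satisfies $xy\sim xx$ for some $x\in\sigma$.

The monomials of $fg$ at $v$ are good at $v$, with $\sigma$ a single node of $\mathrm{dis}(v)$. Products of monomials good at $v$ are good at $v$. By (5), so are their products with monomials of $f$ or $g$ at $v$. Finally, a monomial good at $v$ is good at every ancestor of $v$ in $\mathcal G$.

Now rewrite (4) as

$$q=(I-\Phi)^{-1}\big[fg+(1+f)(1+g)(e^{\Phi q}-1)-\Phi q\big].$$

In each degree, the bracket involves only lower degrees of $q$. By induction, every monomial of $q$ at $v$ is good at $v$.

For a good monomial, fix $y_0\in\mathrm{dis}(v)$. By (5), $\sigma x\sim\sigma y_0$ for all $x\in\sigma$, so $\sigma$ is coherent. Each pebble of $\alpha'$ or $\beta'$ can be moved onto $\sigma$, and so $(\alpha,\beta)$ is linked. □

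*Proof of Theorem 3.2, part 1.* Fix a finite family $(f_i)$, and let $F$ be the series of Lemma 4.6 at $\eta_0=0$. The Gram matrix $K=(\mathbb E W_\alpha W_\beta)_{|\alpha|,|\beta|\le M}$ is the coefficient matrix of $e^F$.

The coefficient of $\eta_0$ in $\mathcal E(\eta_0\psi)$ is $Z$. Linked monomials have both parts non-empty, so $z_\alpha=\mathbb E[ZW_\alpha]$ is the coefficient of $\theta^\alpha\eta_0$ in the logarithm itself. By Lemma 4.2, it vanishes unless $\alpha$ is non-empty and $\alpha\sim b^{|\alpha|}$.

The matrix $K$ may be singular. For $\delta>0$, let $K^\delta$ be the coefficient matrix of $e^{F+\delta\theta\cdot\eta}$. Both $e^F$ and $e^F-1$ have positive semidefinite coefficient matrices, and multiplication by $\theta^\gamma\eta^\gamma$ preserves this. Hence $K^\delta$ is positive definite, and $K^\delta-K$ is positive semidefinite and tends to zero.

The vector $c^\delta=(K^\delta)^{-1}z$ minimizes

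$$\Big\|Z-\sum_\alpha c_\alpha W_\alpha\Big\|_2^2+c^T(K^\delta-K)c .$$

It follows that $\sum c^\delta_\alpha W_\alpha$ tends to the projection of $Z$ on the span of the $W_\alpha$. By Proposition 4.4 and Lemma 4.5, each of these sums lies in $\mathcal P_M(B_M(b))$. Here we use that $R_M(b)$ is a union of districts.

Let $\delta\to0$, and then let the family grow. The projection of $Z$ on $\mathcal P_M(D)$ thus lies in $\mathcal P_M(B_M(b))$. By (3), so does $\lambda_M^{b,D}$. □

## 5 Separations that are lost

This section proves part 2 of Theorem 3.2. In Section 5.1 we turn a play of the game into a network of hidden nodes. In Section 5.2 we expand the fit in the strengths of its connections. In Section 5.3 we show that one coefficient of the expansion is non-zero.

### 5.1 From a play to a process

Fix $a\in B_M(b)\setminus\{b\}$. Call an anchored move **elementary** if the pebble moves between $w_0$ and $w_1$, where $w_0\to w_1\to\cdots\to w_k=x$ is a directed path with distinct nodes ending at the anchor. Every anchored move is a sequence of elementary ones, by way of $x$.

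Choose a shortest sequence of slides and elementary moves from $b^M$ that puts a pebble on $a$ or, if $a\notin R_M(b)$, on a child of $a$.

We build a multigraph $\Gamma$. Its vertices are a terminal vertex $*$ and a number of **cells**, which will become hidden nodes. Its edges are called **wires**, and each has a type in $D$. The two ends of a wire are its **legs**. A cell is either a **source**, with only child legs, or a **mediator**, with one parent leg and otherwise child legs.

Start with a source $o$, joined to $*$ by a wire of type $b$ called the **pin**. Each pebble has a **rail**, which is a path from $o$ to $*$ whose wire types record the positions of the pebble. The rails are built move by move.

- For a slide from $x$ to $y$, insert a source on the rail, between wires of types $x$ and $y$.
- For an elementary move, add a source $r$ and mediators $m_i,m_i'$ for $1\le i\le k$. Both $m_i$ and $m_i'$ have a parent leg of type $w_{i-1}$ and child legs of type $w_i$. Form two **rungs**
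$$m_1-m_2-\cdots-m_k,\qquad r-m_1'-\cdots-m_k',$$
where each wire joins a child leg to the parent leg of the next cell. Extend the two rails by
$$\text{mover: }\ \overset{w_1}{-}\ m_1\ \overset{w_0}{-}\ r\ \overset{w_0}{-}\qquad\qquad\text{anchor: }\ \overset{x}{-}\ m_k\ \overset{x}{-}\ m_k'\ \overset{x}{-}$$
The wire between $m_1$ and $r$ uses the parent leg of $m_1$. Both pieces are read from left to right for a move from $w_1$ to $w_0$, and from right to left otherwise. If $k=1$, the cell $m_1$ lies on both rails.
- If $a\notin R_M(b)$, end the rail that has reached a child of $a$ with one more mediator. Its parent leg has type $a$ and leads to $*$.

In all cases some rail ends with a wire of type $a$.

A **block** is a component of the cells under the rung wires. The order along the rails generates a partial order on the blocks, with least element $\{o\}$. A **collider** is a wire with two child legs. By construction,

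$$\text{two blocks joined by a wire are also joined by a collider.}\tag{6}$$

For the two blocks of an elementary move, this collider is the middle wire of the anchor.

**Lemma 5.1.** *Every wire lies on a cycle. If removing two wires of the same type disconnects $\Gamma$, then $M=1$ and they are the two wires at $o$.*

*Proof.* A rail closes up through the pin, and a rung closes up through its two rails. This gives the first claim.

By minimality of the play, the wires on a stretch of rail containing no cell of an elementary move have distinct types. So do the wires of a rung. For $M=1$, the graph is a single cycle, and the second claim follows.

Let $M\ge2$, and let $U$ be a set of cells left by exactly two wires. Then $o\notin U$, since otherwise the pin and all rails would leave $U$. Each rail meeting $U$ thus accounts for at least two wires, and at most one rail meets $U$.

If none does, the two wires lie on one rung. If one does, they lie on that rail. The stretch between them contains no cell of an elementary move, because such a cell lies on a second rail or is joined to one by a rung. In both cases the types differ. □

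We now define the process. Observed nodes have baseline one, and each cell is a hidden node. The baseline of each source is a separate parameter. Each leg $\ell$ at a cell gets a parameter $\varepsilon_\ell$ and a function $k_\ell$, the indicator of a bounded interval in $(0,\infty)$ to be chosen later. A child leg of type $x$ at $m$ adds $\varepsilon_\ell k_\ell$ to $\phi^{mx}$, and a parent leg adds it to $\phi^{xm}$.

Do this for every $a\in B_M(b)\setminus\{b\}$, with disjoint sets of cells. Then add baselines for the mediators, a direct kernel for each directed edge of $\mathcal H$, and a hidden common parent for each bidirected edge. Each added baseline is a new parameter, and each added kernel is a new parameter times $\mathbb 1_{(0,1)}$.

Let $\varepsilon$ be the vector of all parameters. For small positive $\varepsilon$ we obtain a Hawkes process with positive baselines and latent projection $\mathcal H$. At $\varepsilon=0$, the process $N^D$ is Poisson with unit rate.

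### 5.2 Expanding the fit

Let $X=D\times(-\infty,0)$ and $\mathcal K=\bigoplus_{n=0}^M L^2_{\mathrm{sym}}(X^n)$, with weight $1/n!$ on the $n$-th inner product. For $f\in\mathcal A$ supported on $X$, let $J(f^{\otimes n})$ be the coefficient of $s^n$ in

$$\prod_{p\in N}(1+sf(p))\Big/\ \mathbb E\prod_{p\in N}(1+sf(p)).$$

Extend $J$ linearly. Since $J(f^{\otimes n})$ is $N(f)^n/n!$ plus products of fewer factors, the range of $J$ is dense in $\mathcal P_M(D)$. Define $K$ and $z$ by

$$\langle c',Kc\rangle=\mathbb E[Jc'\,Jc],\qquad\langle c,z\rangle=\mathbb E[\lambda_0^b\,Jc].$$

Iterating (1) expresses $\kappa(f)=\langle\nu,h\rangle$ as a sum over rooted family trees, as in Jovanović et al. (2015). The root contributes its baseline, and each edge contributes a kernel. A set of observed vertices, including all leaves, is **marked**, and each mark contributes a factor $f$. All times are integrated.

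The generating function of $K$ is $\exp(\kappa(f+g+fg)-\kappa(f)-\kappa(g))$. So each mark becomes an input ($f$), an output ($g$) or both ($fg$), and each tree has at least one input and one output. The one-vertex trees give $\exp\int fg$, which is the identity operator. We call the other trees **gates**.

Thus $K-I$ is a sum over **layers**, meaning non-empty collections of gates. A layer feeds its inputs into distinct arguments of $c$. The result is a function of the outputs and the untouched arguments, summed over their orderings. There are at most $M$ arguments before and after a layer.

To find $z$, replace $1+f$ by $(1+f)(1+sk)$ in (1), where $\lambda_0^b=\nu_b+N(k)$, and differentiate at $s=0$. This shows that $z$ is a sum over single trees with one additional leaf fixed at $(b,0)$, in which all marks are outputs.

**Lemma 5.2.** *Near $\varepsilon=0$, the operator $K$ and the vector $z$ are norm-convergent power series in $\varepsilon$, with $K=I$ at $\varepsilon=0$. For small positive $\varepsilon$, we have $\lambda_M^{b,D}=Jc$, where*

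$$c=\sum_{n\ge0}(-1)^n(K-I)^nz.\tag{7}$$

*If the fit lies in $\mathcal P_M(C)$, then $c$ vanishes almost everywhere on arguments with a type outside $C$.*

*Proof.* Let $C_0$ denote constants independent of $n$ and $\varepsilon$. There are at most $C_0^n$ typed and marked trees with $n\ge1$ edges.

Given such a tree, choose a marked or fixed vertex, and integrate each unmarked vertex against its edge towards the chosen one. Bound the other edges by their suprema. The resulting function of the marks is bounded by $(C_0|\varepsilon|)^n$. It vanishes unless the marks lie within distance $C_0n$ of each other, and, in the case of $z$, of time zero.

A gate has both an input and an output. The Schur test therefore bounds its operator norm by $(C_0|\varepsilon|)^n(C_0n)^M$. The same bound holds for the norm of a term of $z$. A layer has at most $M$ gates, so both series converge for small $\varepsilon$.

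Hence $K$ is close to $I$, and $J$ extends to an isomorphism of $\mathcal K$ onto $\mathcal P_M(D)$. It maps the functions supported on types in $C$ onto $\mathcal P_M(C)$. The normal equations are $Kc=z$, which gives (7). □

### 5.3 A coefficient that does not cancel

Fix $a$ and its graph $\Gamma$. Let $x_1,\dots,x_M$ be the types of the last wires of the rails. For bounded intervals $I_i\subset(-\infty,0)$, consider the integral of the top component of $c$,

$$\int_{I_1\times\cdots\times I_M}c_M((x_1,t_1),\dots,(x_M,t_M))\,\mathrm dt.\tag{8}$$

Let $\Theta$ be the Taylor coefficient in (8) of the product of the source and leg parameters of $\Gamma$, each taken once.

By (7), $\Theta$ is a finite sum of terms. A term consists of a tree from $z$ followed by $n$ layers, and has sign $(-1)^n$. An occurrence of a cell uses its baseline if it is a source, and its parent leg if it is a mediator. So every cell occurs exactly once and carries all its legs. All edges are distinguishable, so there are no symmetry factors.

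Regard the leaf $(b,0)$ and the $M$ final arguments as the legs of $*$. Each observed point of a term is attached to some legs of its own type, and so the term defines a partition $\pi$ of the legs into points. The wires of $\Gamma$ form one such partition, $\pi_0$. In every term the cells and points form a connected graph, because every gate has an input.

All times other than that of the leaf $(b,0)$ range over $(-\infty,0)$. For unmarked vertices this is automatic, since they precede a marked vertex or that leaf.

Give $*$ time zero, and define the **lag** $y_\ell$ of a leg as the time of its point minus the time of its vertex in $\Gamma$. By connectedness, the linear map from times to lags is injective. Its range $E_\pi$ satisfies

$$\dim E_\pi=\#\text{cells}+\#\text{points}-1.$$

Let $\rho_\pi$ be the image of Lebesgue measure on negative times under this map, and let $w(\pi)$ be the sum of the signs of the terms with partition $\pi$. Then

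$$\Theta=\sum_\pi w(\pi)\,\rho_\pi(Q),\tag{9}$$

where $Q$ is the box of lags specified by the $k_\ell$ and the $I_i$.

**Lemma 5.3.** *If $\pi$ arises from a term and $E_\pi=E_{\pi_0}$, then $\pi=\pi_0$.*

*Proof.* For an oriented cycle of $\Gamma$, let $\omega_\ell$ be $1$ if the cycle leaves a vertex through $\ell$, $-1$ if it enters through $\ell$, and $0$ otherwise. Then $\omega$ is orthogonal to $E_{\pi_0}$.

Shifting the time of one point of $\pi$ shows that $\omega$ sums to zero over the legs of that point. This holds also at the point $(b,0)$, since $\omega$ has total sum zero.

Every leg lies on a cycle, so every point of $\pi$ has at least two legs. Equality of dimensions shows that every point has exactly two.

Suppose one point consists of legs from different wires. These wires have the same type and lie on the same cycles, so removing both disconnects $\Gamma$. By Lemma 5.1, $M=1$ and they are the wires at $o$. The only other pairing of their four legs with zero sums joins the two legs of $o$ to each other. This disconnects $o$, which is impossible. □

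**Lemma 5.4.** *We have $w(\pi_0)=\pm1$.*

*Proof.* Take a term with partition $\pi_0$. Count the tree from $z$ as layer $0$, and let $U_j$ be the set of cells in layers $0,\dots,j$. Because of the pin, $o\in U_0$.

Different gates of a layer share no points. So a wire with both legs in one layer is a vertex of a single tree. It is unmarked, because a mark would attach it to a third leg. It is not a collider, because a vertex of a tree has at most one parent.

It follows that the arguments present after layer $j$ are exactly the wires leaving $U_j$, apart from the pin. There are at most $M$ arguments, and each of the $M$ rails must leave $U_j$. Hence each rail leaves exactly once, and no rung wire leaves. In other words, $U_j$ is a down-set of blocks.

By (6), no layer contains two blocks joined by a wire. A layer is a difference of down-sets, so it must be an antichain. In particular $U_0=\{o\}$.

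Conversely, take any strictly increasing chain of down-sets, from $\{o\}$ to the set of all blocks, whose differences are antichains. It arises from exactly one term, whose gates are the blocks. Indeed, each block other than $\{o\}$ forms with its legs a rooted tree, marked at its rail wires, with all leaves marked and with both an input and an output.

Let $T(U,U')=1$ if $U\subseteq U'$ are down-sets whose difference is an antichain, possibly empty, and let $T(U,U')=0$ otherwise. We have shown that

$$w(\pi_0)=\sum_n(-1)^n(T-I)^n(\{o\},\text{all})=T^{-1}(\{o\},\text{all}).$$

The inverse is $T^{-1}(U,U')=(-1)^{|U'\setminus U|}$ for $U\subseteq U'$, where we count blocks. This is the familiar Möbius inversion on a distributive lattice (Stanley 2012, Section 3.9). It amounts to the vanishing of the alternating sum over subsets of the minimal elements of a non-empty $U'\setminus U$. □

*Proof of Theorem 3.2, part 2.* Each $\rho_\pi$ is absolutely continuous on the subspace $E_\pi$. Such measures on distinct subspaces are mutually singular. By Lemmas 5.3 and 5.4, the signed measure in (9) is therefore $\pm\rho_{\pi_0}$ plus a part singular to it.

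The parent–child relation in $\Gamma$ is acyclic. Indeed, wires between cells that are not colliders occur only within an elementary move, where they form a tree rooted at $r$. The point $(b,0)$ has no children. Hence $\rho_{\pi_0}$ gives positive mass to the orthant of lags in which parents precede children and the final times are negative.

The signed measure is thus non-zero on this orthant, and so on some bounded box $Q$ inside it. Choose the $k_\ell$ and the $I_i$ accordingly. Then $\Theta\ne0$.

So (8) is a non-zero analytic function of $\varepsilon$, and it is non-zero for almost all small positive $\varepsilon$. We may choose one $\varepsilon$ that works for all $a\in B_M(b)\setminus\{b\}$. For each such $a$, one of the types in (8) equals $a$. By Lemma 5.2, the fit lies in $\mathcal P_M(C)$ only if $C$ contains every such $a$. □

## 6 Discussion

We have found the separation criterion obeyed by the least squares fit at each order. Raising the order improves the approximation of the intensity, but it enlarges the set of coordinates that can enter the fit.

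The resulting errors persist with unlimited data. Suppose that $A\perp_\mu b\mid C$ but $B_M(b)\not\subseteq C$. In the process of Theorem 3.2, including $A$ lowers the population contrast by a fixed positive amount, although local independence holds. By the ergodic theorem, any sufficiently rich fixed basis will show a positive improvement in a long record. At order one there is no such population gap, even though the marginal intensity may be non-linear.

The result has three limitations. First, part 2 of the theorem chooses the hidden nodes behind $\mathcal H$, and a particular hidden structure may preserve more separations. For example, if $b$ has no hidden parent, then every order fits exactly. Second, the theorem says which kernels can be non-zero, but not how large they are.

Third, we have not classified the likelihood fits of Thams (2019) and Thams and Hansen (2021), whose estimating equations carry intensity-dependent weights. Our result therefore does not conflict with their simulations, in which order two improved on order one. The latter paper also expands to order $M$ in $C$ but only to order one in $A$. Part 1 of the theorem covers the least squares version of that model, since its space lies between $\mathcal P_M(C)$ and $\mathcal P_M(D)$. Its exact criterion, and that of the likelihood fit, are left open.
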